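# Asymptotically Optimal Approximation of Positive Generalized Polynomials under Product $l^p$ Constraints below the Degree

Claude

*Autonomous unpublished manuscript*

Maximizing a generalized polynomial of degree $h$ with non-negative coefficients on a product of $l^p$-spheres of $\mathbb R^M$ is known to be equivalent to a concave problem when $p\ge h$. For fixed rational $0<p<h$, the best approximation ratio attainable in randomized polynomial time is shown to be $(\frac ph+o(1))M^{h/p-1}$ as $M\to\infty$. For ordinary polynomials and $1<p<h$ it is $(\frac{p-1}{h-1}+o(1))M^{h/p-1}$. The lower bounds use the Unique Games Theorem and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The upper bounds are unconditional. These ratios are compared with the worst case of deterministic pseudo-annealing.

*Keywords:* constrained optimization, generalized polynomials, hardness of approximation, semidefinite programming, labelling

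## 1. Introduction

This paper measures how far the tractability result of Baratchart, Berthod and Pottier [1] extends once their hypothesis on the degree is dropped. Consider $N$ sites with $M\ge2$ labels each, and put

$$\mathcal K_p=\Big\{x\in\mathbb R_+^{NM}:\ \sum_{k=1}^M x_{i,k}^p=1\ \text{ for every site } i\Big\},\qquad V_p(P)=\max_{\mathcal K_p}P. \tag{1.1}$$

Here $P$ is a generalized polynomial with non-negative coefficients, of degree at most $h$. When $p\ge h$, the substitution $y=x^p$ makes this a concave problem [1, Sections 5 and 6]. When $p<h$, one can still maximize on $\mathcal K_h$ and rescale each site. This yields at least $V_p(P)/M^{h/p-1}$, however many sites there are.

We show that, for large $M$, this guarantee can be improved by an explicit constant factor and by no more. Let $a=1$ for ordinary polynomials and $a=0$ for generalized ones. Fix rational numbers $p,h$ with $a<p<h$, where $h$ is an integer if $a=1$, and set

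$$r=\frac hp,\qquad \kappa=\frac{p-a}{h-a},\qquad \gamma=\frac{\min(1,r-1)^2}{r},\qquad H=e^{2p/(p-a)}. \tag{1.2}$$

Then, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio $\Gamma$ attainable in randomized polynomial time satisfies, for every $M\ge 2$,

$$\kappa\,M^{r-1}\ \le\ \Gamma\ \le\ \kappa\,M^{r-1}\,\big(1+HM^{-\gamma}\big)^r. \tag{1.3}$$

The lower bound rests on Khot's Unique Games Conjecture [10], proved in the recent preprint [18].

Section 2 describes the origin of the question and earlier work. After the preliminaries of Section 3, an inequality of Hölder type is established in Section 4. It gives the lower bound in Section 5, where we also show that for every $p$ in $(a,h)$ and every $M\ge2$, some fixed ratio greater than 1 is already NP-hard. The algorithm is given in Section 6, and Section 7 compares it with the continuation method of [1].

## 2. Some motivations: pseudo-annealing below the degree

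In the labelling problem one chooses a label for each site so as to maximize a sum of non-negative clique potentials, each involving at most $h$ sites. This is (1.1) with $p=1$ and $P$ affine in the variables of each site. *Deterministic Pseudo-Annealing* (DPA) [2, 1] first solves the problem on $\mathcal K_h$, and then follows a local maximum while the exponent is lowered. Every step after the first is an instance of (1.1) with $p<h$. The conclusion of [1] asks what happens in this range.

The two ends of the range have been studied. At $p=h$, Friedland and Gaubert [6] prove polynomial-time solvability in the Turing model for non-negative forms on one sphere. At $p=1$, the labelling problem is a constraint satisfaction problem of arity $h$, and its best ratio has order $M^{h-1}/\log M$ for fixed $h$. The algorithms are due to Kindler, Kolla and Trevisan [13] and to Manurangsi, Nakkiran and Trevisan [15]. The lower bounds are due to Khot, Kindler, Mossel and O'Donnell [11], Khot and Saket [12], and Ghoshal and Lee [7]. These are the closest predecessors of the present work. Raghavendra [19] identifies the threshold of every finite constraint satisfaction problem with the gap of a semidefinite relaxation, but this does not evaluate the threshold.

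Other work concerns a single $l^p$-sphere, or a fixed number of them; see [9, 14] for forms with signed coefficients. For non-negative forms on one Euclidean sphere of $\mathbb R^M$, the ratio $O(M^{h/4-1/2})$ is attainable [3]. This is the square root of the order found in (1.3) at $p=2$, so the product structure is essential to our lower bound. We know of no earlier determination of the ratio for (1.1) with $1<p<h$, or for fractional exponents.

Several of our tools are borrowed.

- The reduction has the architecture of [11], with a correlated test distribution of the kind used in [12, 7].
- The inequality of Section 4 is a discrete counterpart of a Gaussian inequality of Chen, Dafnis and Paouris [4]. We prove it one coordinate at a time, following the method of De, Mossel and Neeman [5].
- The algorithm, like that of [13], weights each label by a power of the length of a vector. It perturbs these weights by exponentials of Gaussian variables, which are the extremal functions in [4].

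## 3. Preliminaries and notations

We write $P(x)=\sum_\alpha c_\alpha x^\alpha$, a finite sum with rational $c_\alpha>0$ and $|\alpha|=\sum_j\alpha_j\le h$. It is given by the list of its terms. The class $\mathcal G_1$ consists of those $P$ whose exponents are non-negative integers. The class $\mathcal G_0$ allows all non-negative rational exponents, so that a monomial may contain arbitrarily many variables. In $\mathcal G_a$, every non-zero exponent is at least $a$.

The assumption $a<p<h$ and the notations (1.2) are in force throughout. A *labelling* is a point having one coordinate equal to 1 at each site and all others equal to 0. It lies in $\mathcal K_p$ for every $p$.

A randomized algorithm has *ratio* $A$ if it returns $x\in\mathcal K_p$ with $\mathbb E\,P(x)\ge V_p(P)/A$ for all $P\in\mathcal G_a$. For fixed $a,p,h,M$, let $\Gamma$ be the infimum of the ratios of polynomial-time algorithms.

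A *unique game* consists of a bipartite graph with sides $U,U'$ and, for each edge $e=(u,v)$, a permutation $\pi_e$ of $\{1,\dots,n\}$. An assignment $\Lambda:U\cup U'\to\{1,\dots,n\}$ satisfies $e$ if $\pi_e(\Lambda(v))=\Lambda(u)$. The *value* of the game is the largest fraction of edges satisfied by one assignment.

**Theorem 3.1 ([18, Theorem 1.1]).** *For every $\eta\in(0,1/2)$ there are an integer $n$ and a polynomial-time reduction from 3SAT to unique games on $\{1,\dots,n\}$, which maps satisfiable formulas to games of value at least $1-\eta$ and unsatisfiable formulas to games of value at most $\eta$.*

We give $\mathbb Z_M^n$ the uniform probability measure, and norms of functions refer to this measure. Fix $0<\lambda<1$. A *$\lambda$-noisy copy* of $\omega\in\mathbb Z_M^n$ is obtained by keeping each coordinate with probability $\lambda$ and resampling it otherwise, independently. Let $T_\lambda f(\omega)$ be the mean of $f$ at such a copy. Then $T_\lambda T_\lambda=T_{\lambda^2}$.

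Let $L_sf$ be $f$ minus its average over the $s$-th coordinate. The operator $L_s$ commutes with $T_\lambda$. Put

$$I_s(f)=\|L_sT_\lambda f\|_2^2,\qquad K=(1-\lambda^2)^{-1}.$$

The functional $I_s$ is convex. If $|f|\le1$, then

$$I_s(f)\le1,\qquad \sum_{s=1}^nI_s(f)\le K. \tag{3.1}$$

Indeed, in the Fourier expansion of the sum, a character depending on $m$ coordinates has weight $m\lambda^{2m}\le K$.

The general hypercontractivity theorem [17, Chapter 10] states that

$$\|T_\lambda f\|_b\le\|f\|_2 \tag{3.2}$$

for all $n$ and $f$, whenever $b>2$ and $\lambda\le(b-1)^{-1/2}M^{1/b-1/2}$. This bound on $\lambda$ tends to 1 as $b\downarrow2$. Hence (3.2) holds for some $b\in(2,3]$ depending only on $\lambda$ and $M$.

## 4. A Hölder-type property

Fix an integer $d\ge2$ and a number $1<q<d$, and put

$$\rho=\frac{q-1}{d-1}. \tag{4.1}$$

Let $\nu$ be the following law on $\mathbb Z_M^d$. With probability $\rho$ the $d$ entries are equal to one uniform element, and otherwise they are independent and uniform. Hölder's inequality bounds the mean of a product of $d$ functions by the product of their $L^d$ norms. We show that $L^q$ norms suffice under $\nu^{\otimes n}$, up to a small error, for smoothed functions with no influential coordinate. We begin with one coordinate.

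**Lemma 4.1.** *For $0<\delta\le1$ there is $C=C(\delta,d,q)$ such that all functions $\phi_1,\dots,\phi_d:\mathbb Z_M\to[\delta,2]$ satisfy*

$$\mathbb E_\nu\prod_{j=1}^d\phi_j(\omega^j)\le\prod_{j=1}^d\|\phi_j\|_q+C\sum_{j=1}^d\mathbb E|\phi_j-\mathbb E\phi_j|^3.$$

**Proof.** Write $\phi_j=(1+u_j)\,\mathbb E\phi_j$ and $\Delta=\sum_j\mathbb E|u_j|^3$. Then $\mathbb Eu_j=0$ and $1+u_j\in[\delta/2,2/\delta]$. In particular the $u_j$ and $\Delta$ are bounded in terms of $\delta$ and $d$. Expanding the product and using $2u_ju_l\le u_j^2+u_l^2$ gives

$$\mathbb E_\nu\prod_j(1+u_j(\omega^j))=1+\rho\sum_{j<l}\mathbb E\,u_ju_l+O(\Delta)\le1+\frac{\rho(d-1)}2\sum_j\mathbb Eu_j^2+O(\Delta).$$

On the other hand, $(\mathbb Eu_j^2)(\mathbb Eu_l^2)\le\Delta^{4/3}=O(\Delta)$, so Taylor's formula gives

$$\prod_j\|1+u_j\|_q=1+\frac{q-1}2\sum_j\mathbb Eu_j^2+O(\Delta).$$

The quadratic terms agree by (4.1). Multiplying by $\prod_j\mathbb E\phi_j$, whose factors lie in $[\delta,2]$, completes the proof. □

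Now let $\omega^1,\dots,\omega^d\in\mathbb Z_M^n$ be such that the tuples $(\omega^1_s,\dots,\omega^d_s)$, $1\le s\le n$, are independent with law $\nu$. Each $\omega^j$ is then uniform.

**Proposition 4.2.** *For every $\varepsilon>0$ there is $\tau>0$, depending on $\varepsilon,d,q,M,\lambda$ but not on $n$, with the following property. If $f_1,\dots,f_d:\mathbb Z_M^n\to[0,1]$ satisfy $I_s(f_j)\le\tau$ for all $j$ and $s$, then*

$$\mathbb E\prod_{j=1}^dT_{\lambda^2}f_j(\omega^j)\le\prod_{j=1}^d\|f_j\|_q+\varepsilon. \tag{4.2}$$

**Proof.** Choose $\delta\in(0,1]$ with $(1+\delta)^d-1\le\varepsilon/2$. Put $F_j=\delta+T_{\lambda^2}f_j$, and for $0\le s\le n$ define

$$F_{j,s}=\big(\mathbb E[F_j^q\mid\omega_1,\dots,\omega_s]\big)^{1/q},\qquad A_s=\mathbb E\prod_jF_{j,s}(\omega^j).$$

The functions $F_{j,s}$ take values in $[\delta,2]$. The left side of (4.2) is at most $A_n$, while

$$A_0\le\prod_j(\delta+\|f_j\|_q)\le\prod_j\|f_j\|_q+\varepsilon/2 .$$

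Condition on the first $s-1$ coordinates of all the $\omega^j$. As a function of the $s$-th coordinate, $F_{j,s}$ has $L^q$ norm $F_{j,s-1}(\omega^j)$. Lemma 4.1 and the bound $|L_sF_{j,s}|\le2$ therefore give

$$A_s-A_{s-1}\le C\sum_j\|L_sF_{j,s}\|_3^3\le2C\sum_j\|L_sF_{j,s}\|_b^b. \tag{4.3}$$

Let $\omega$ be uniform, and let $\omega'$ be obtained from it by resampling the $s$-th coordinate. The map $z\mapsto z^q$ is bi-Lipschitz on $[\delta,2]$, and conditional expectation contracts $L^b$. Hence, for some $C_1=C_1(\delta,q)$,

$$\|L_sF_{j,s}\|_b\le\|F_{j,s}(\omega)-F_{j,s}(\omega')\|_b\le C_1\|F_j(\omega)-F_j(\omega')\|_b\le2C_1\|L_sF_j\|_b .$$

Since $L_sF_j=T_\lambda(L_sT_\lambda f_j)$, inequality (3.2) bounds the last norm by $I_s(f_j)^{1/2}$. Summing (4.3) over $s$ and using (3.1), we get

$$A_n-A_0\le C_2\sum_{j,s}I_s(f_j)^{b/2}\le C_2\,dK\,\tau^{b/2-1},$$

with $C_2$ independent of $n$ and $\tau$. For small $\tau$ this is at most $\varepsilon/2$. □

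## 5. Hardness of $l^p$-constrained maximization in degree greater than $p$

**Theorem 5.1.** *Let $a<p<h$, $M\ge2$ and $\varepsilon>0$ be fixed. There is a polynomial-time reduction from 3SAT to polynomials $P\in\mathcal G_a$, homogeneous of degree $h$, such that:*

(i) *if the formula is satisfiable, some labelling $x$ has $P(x)\ge\kappa-\varepsilon$;*

(ii) *otherwise, $V_p(P)\le M^{1-r}+\varepsilon$.*

*In particular, it is NP-hard to approximate $V_p$ on $\mathcal G_a$ within any factor $A$ with $1\le A<\kappa M^{r-1}$.*

**Proof.** *Parameters.* For an integer $d>r$, put $q=d/r$. Then $1<q<d$, and (4.1) becomes

$$\rho=\frac{p-h/d}{h-h/d}.$$

If $a=1$, take $d=h$, so that $q=p$ and $\rho=\kappa$. If $a=0$, take $d$ so large that $\rho\ge\kappa-\varepsilon/3$. Choose a rational $\lambda\in(0,1)$ with $\lambda^{2d}\ge1-\varepsilon/3$. Let $\tau$ be given by Proposition 4.2 for the error $\varepsilon/(2M)$. Finally choose $\eta\in(0,1/2)$ with

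$$d\eta\le\frac\varepsilon3,\qquad \frac{4dK\eta}{\tau^2}\le\frac\varepsilon{2M}, \tag{5.1}$$

and apply Theorem 3.1 to the formula.

*Construction.* There is a variable $X_{j,v}(\omega)$ for each $1\le j\le d$, $v\in U'$ and $\omega\in\mathbb Z_M^n$. The $M$ variables

$$X_{j,v}\big(\omega+k(1,\dots,1)\big),\qquad k\in\mathbb Z_M,$$

form one site.

Let $u\in U$ be the endpoint of a uniformly random edge. Given $u$, let $e_j=(u,v_j)$, $1\le j\le d$, be independent uniform edges at $u$. Each $e_j$ is then uniform among all edges. Independently, draw $\omega^1,\dots,\omega^d$ as in Section 4, and let $\zeta^1,\dots,\zeta^d$ be $\lambda^2$-noisy copies of them, with independent noise. Writing $(\zeta\circ\pi)_s=\zeta_{\pi(s)}$, define

$$P(X)=M\ \mathbb E\prod_{j=1}^dX_{j,v_j}(\zeta^j\circ\pi_{e_j})^{h/d}. \tag{5.2}$$

This is a member of $\mathcal G_a$, homogeneous of degree $h$. As $d,M,n$ are constants, its terms can be listed in polynomial time.

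*Proof of* (i). Let $\Lambda$ satisfy a fraction at least $1-\eta$ of the edges. Set $X_{j,v}(\omega)=1$ if $\omega_{\Lambda(v)}=0$, and $X_{j,v}(\omega)=0$ otherwise. This is a labelling.

With probability at least $1-d\eta$, all the $e_j$ are satisfied. In that case the product in (5.2) equals 1 whenever $\zeta^j_{\Lambda(u)}=0$ for all $j$, an event of probability at least $\rho\lambda^{2d}/M$. Therefore

$$P(X)\ge(1-d\eta)\rho\lambda^{2d}\ge\kappa-\varepsilon.$$

*Proof of* (ii). Let $X\in\mathcal K_p$, and define functions with values in $[0,1]$ by

$$f_{j,v}=X_{j,v}^{h/d},\qquad f_{j,u}(\omega)=\mathbb E_{e=(u,v)}\,f_{j,v}(\omega\circ\pi_e),$$

the mean being over the edges at $u$. The constraints show that $f_{j,v}^q=X_{j,v}^p$ has mean $1/M$. By the triangle inequality, $\|f_{j,u}\|_q\le M^{-1/q}$. Moreover,

$$P(X)=M\ \mathbb E_u\,\mathbb E\prod_jT_{\lambda^2}f_{j,u}(\omega^j).$$

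Call $u$ *exceptional* if $I_s(f_{j,u})>\tau$ for some $j$ and $s$, and let $\beta$ be the probability that $u$ is exceptional. Since $d/q=r$, Proposition 4.2 gives

$$P(X)\le M\Big(M^{-r}+\frac\varepsilon{2M}+\beta\Big). \tag{5.3}$$

To bound $\beta$ we build an assignment for the game. For $v\in U'$, let $S_v$ be the set of $s$ such that $I_s(f_{j,v})\ge\tau/2$ for some $j$. By (3.1), $|S_v|\le2dK/\tau$. Choose $\Lambda(v)$ uniformly in $S_v$ if this set is non-empty. For exceptional $u$, fix $j,s$ with $I_s(f_{j,u})>\tau$ and put $\Lambda(u)=s$. The remaining vertices are assigned arbitrarily.

For exceptional $u$, convexity gives

$$\tau<I_s(f_{j,u})\le\mathbb E_{e=(u,v)}\,I_{\pi_e^{-1}(s)}(f_{j,v}).$$

The terms on the right are at most 1, so $\pi_e^{-1}(s)\in S_v$ for a fraction at least $\tau/2$ of the edges at $u$. Each such edge is satisfied with probability at least $\tau/(2dK)$. The value of the game is thus at least $\beta\tau^2/(4dK)$. It is also at most $\eta$, so $\beta\le\varepsilon/(2M)$ by (5.1). Now (5.3) yields (ii).

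The last assertion follows by taking $\varepsilon$ small. □

**Remark 5.2.** When $a=1$, the polynomial (5.2) comes from a labelling problem whose cliques have $h$ distinct sites. Also, for both values of $a$, Hölder's inequality gives $P\le1$ on $\mathcal K_h$, with equality when all coordinates are equal. This constant point therefore solves the concave problem whether or not the formula is satisfiable. Rescaled to $\mathcal K_p$ it has value $M^{1-r}$, which is within $\varepsilon$ of the optimum in case (ii).

Theorem 5.1 gives no gap when $\kappa M^{r-1}\le1$. The next proposition covers this case too.

**Proposition 5.3.** *For all $a<p<h$ and $M\ge2$, there is $A>1$ such that it is NP-hard to approximate $V_p$ on $\mathcal G_a$ within the factor $A$.*

**Proof.** Write $h=h_1+h_2$ with positive rational summands, which we take to be integers if $a=1$. For non-negative unit vectors $x,x'$ of $l^p$ in $\mathbb R^M$, Hölder's inequality gives

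$$Q(x,x'):=x_1^{h_1}(x_2')^{h_2}+x_2^{h_1}(x_1')^{h_2}\le\Big(\sum_kx_k^h\Big)^{h_1/h}\Big(\sum_k(x_k')^h\Big)^{h_2/h}\le1 .$$

Since $h>p$, the equality $Q=1$ forces $x$ and $x'$ to be coordinate vectors. They must then be the first and the second one, in some order. By compactness there is $\theta>0$ such that $Q\le1-\theta$ whenever $(x_1-x_2)(x_1'-x_2')\ge0$.

Given a graph with edge weights summing to 1, place a site at each vertex and let $P$ be the weighted sum of $Q$ over the edges. A cut of weight $c$ gives a labelling of value $c$. Conversely, given a point of $\mathcal K_p$, cut the vertices according to whether $x_{i,1}\ge x_{i,2}$. Each uncut edge has $Q\le1-\theta$. So the maximum cut weight $c^*$ satisfies

$$c^*\le V_p(P)\le1-\theta(1-c^*).$$

By [11], [16] and Theorem 3.1, for every $-1<z<0$ and $\varepsilon>0$ it is NP-hard to distinguish $c^*\ge(1-z)/2-\varepsilon$ from $c^*\le(\arccos z)/\pi+\varepsilon$. Taking $z$ near $-1$ and then $\varepsilon$ small, we find $\eta>0$ for which it is NP-hard to distinguish $c^*\ge1-\eta$ from $c^*\le1-2\eta/\theta$. These two cases give $V_p(P)\ge1-\eta$ and $V_p(P)\le1-2\eta$. □

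## 6. A matching algorithm

We may assume that $P$ is homogeneous of degree $h$. Indeed, add a site $0$ and multiply each monomial $x^\alpha$ by $x_{0,1}^{h-|\alpha|}$. This preserves $\mathcal G_a$ and $V_p$, and discarding the new site afterwards does not lower the value of a point. In this section $j$ and $l$ denote pairs (site, label), and $i(j)$ is the site of $j$.

The relaxation expresses $P$ as a concave function of the products $(x_jx_l)^{h/2}$. For each monomial put

$$w^\alpha_{jl}=\frac{\alpha_j\alpha_l-a\,\alpha_j\delta_{jl}}{h(h-a)}, \tag{6.1}$$

where $\delta_{jl}$ is Kronecker's symbol. These weights are symmetric, and they are non-negative because non-zero exponents are at least $a$. They satisfy $\sum_lw^\alpha_{jl}=\alpha_j/h$ and $\sum_{j,l}w^\alpha_{jl}=1$.

For a symmetric matrix $G$ with non-negative entries, define

$$\Psi(G)=\sum_\alpha c_\alpha\prod_{j,l}G_{jl}^{\,w^\alpha_{jl}} .$$

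This is a non-negative generalized polynomial of degree 1, so it is concave by [1, Theorem 5.2]. Let $\mu=\min(1,r-1)$. Let $\mathcal C$ be the convex set of positive semidefinite matrices $G$ with non-negative entries such that, for every site $i$,

$$\sum_kG_{(i,k),(i,k)}\le1,\qquad \sum_{k,k'}G_{(i,k),(i,k')}\le M^{1-\mu}. \tag{6.2}$$

**Lemma 6.1.** *We have $\max_{\mathcal C}\Psi\ge V_p(P)$.*

**Proof.** For $x\in\mathcal K_p$ take $G_{jl}=(x_jx_l)^{h/2}$. The row sums of $w^\alpha$ give $\Psi(G)=P(x)$. At a site $i$, the numbers $y_k=x_{i,k}^p$ sum to 1. The first sum in (6.2) is $\sum_ky_k^r\le1$. The second is $(\sum_ky_k^{r/2})^2$, which is at most 1 if $r\ge2$ and at most $M^{2-r}$ if $r\le2$. □

Fix $G\in\mathcal C$ with positive diagonal, and set

$$R_{jl}=\frac{G_{jl}}{\sqrt{G_{jj}G_{ll}}}\in[0,1],\qquad m_j=\frac{(MG_{jj})^{1/r}}M .$$

The next lemma says that no single variable is correlated with much of the weight of a site.

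**Lemma 6.2.** *For every site $i$ and every index $l$,*

$$\sum_km_{i,k}\le1,\qquad \sum_km_{i,k}R_{(i,k),l}\le M^{-\gamma}.$$

**Proof.** Put $s_k=MG_{(i,k),(i,k)}$ and $R_k=R_{(i,k),l}$, and write $\operatorname{av}$ for the average over $k$. By (6.2), $\operatorname{av}s_k\le1$. Concavity gives $\operatorname{av}s_k^{1/r}\le1$, which is the first claim.

Let $G$ be the Gram matrix of vectors $v_j$. The second constraint in (6.2) gives

$$\operatorname{av}\big(s_k^{1/2}R_k\big)=M^{-1/2}\Big\langle\sum_kv_{i,k},\frac{v_l}{\|v_l\|}\Big\rangle\le M^{-\mu/2}.$$

Let $\theta=2\mu/r\in(0,1]$, so that $R_k\le R_k^\theta$. If $r\ge2$, then $s_k^{1/r}R_k\le(s_k^{1/2}R_k)^\theta$. If $r<2$, then $s_k^{1/r}R_k\le(s_k^{1/2}R_k)^\theta s_k^{1-\theta}$. In both cases Hölder's inequality yields

$$\operatorname{av}(s_k^{1/r}R_k)\le M^{-\mu\theta/2}=M^{-\gamma}.\qquad\square$$

We round $G$ as follows. Draw a centred Gaussian vector $g$ with covariance $R$, and put

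$$t=\sqrt{\frac2{h(p-a)}},\qquad \xi_j=e^{ptg_j-p^2t^2/2},\qquad Z_i(g)=\sum_km_{i,k}\xi_{i,k},\qquad x_j=\Big(\frac{m_j\xi_j}{Z_{i(j)}(g)}\Big)^{1/p}. \tag{6.3}$$

By construction $x\in\mathcal K_p$.

**Proposition 6.3.** *The point (6.3) satisfies*

$$\mathbb E\,P(x)\ \ge\ \frac{\Psi(G)}{\kappa M^{r-1}\big(1+(H-1)M^{-\gamma}\big)^r}.$$

**Proof.** Fix a monomial, and put

$$D=\prod_jG_{jj}^{\alpha_j/h},\qquad \sigma=\sum_{j,l}w^\alpha_{jl}R_{jl}.$$

By the inequality of arithmetic and geometric means,

$$\prod_{j,l}G_{jl}^{\,w^\alpha_{jl}}=D\prod_{j,l}R_{jl}^{\,w^\alpha_{jl}}\le D\sigma. \tag{6.4}$$

Since $\prod_jm_j^{\alpha_j/p}=M^{1-r}D$, we have

$$x^\alpha=M^{1-r}D\ e^{t\langle\alpha,g\rangle-pht^2/2}\prod_jZ_{i(j)}(g)^{-\alpha_j/p}.$$

For any non-negative measurable $F$, completing the square gives

$$\mathbb E\big[e^{t\langle\alpha,g\rangle}F(g)\big]=e^{t^2\alpha^TR\alpha/2}\,\mathbb E F(g+tR\alpha).$$

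Hence

$$\mathbb E\,x^\alpha=M^{1-r}D\ e^{t^2(\alpha^TR\alpha-ph)/2}\ \mathbb E\prod_jZ_{i(j)}(g+tR\alpha)^{-\alpha_j/p}. \tag{6.5}$$

We first bound the exponential factor. By (6.1), $\alpha^TR\alpha=h(h-a)\sigma+ah$. Our choice of $t$ and the inequality $e^{z-1}\ge z$ give

$$e^{t^2(\alpha^TR\alpha-ph)/2}=e^{\sigma/\kappa-1}\ge\frac\sigma\kappa. \tag{6.6}$$

We next bound the normalizing factors. We have $e^{pht^2}=H$ and $0\le(R\alpha)_j/h\le1$. Using $H^z\le1+(H-1)z$ on $[0,1]$ and then Lemma 6.2, we obtain

$$\begin{aligned}\mathbb E\,Z_i(g+tR\alpha)&=\sum_km_{i,k}H^{(R\alpha)_{i,k}/h}\\&\le1+(H-1)\sum_l\frac{\alpha_l}h\sum_km_{i,k}R_{(i,k),l}\ \le\ 1+(H-1)M^{-\gamma}.\end{aligned}$$

The function $(z_j)\mapsto\prod_jz_j^{-\alpha_j/p}$ is convex on the positive cone, being the exponential of a convex function. As $\sum_j\alpha_j/p=r$, Jensen's inequality shows that the last expectation in (6.5) is at least $(1+(H-1)M^{-\gamma})^{-r}$.

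Combine this with (6.4) and (6.6), multiply by $c_\alpha$, and sum over $\alpha$. □

**Theorem 6.4.** *For fixed $a<p<h$, there is a randomized algorithm on $\mathcal G_a$ with ratio $\kappa M^{r-1}(1+HM^{-\gamma})^r$. Its running time is polynomial in $N$, $M$ and the size of $P$.*

**Proof.** Maximize $\Psi$ approximately on $\mathcal C$ and apply (6.3). By Lemma 6.1 and Proposition 6.3, only numerical accuracy remains to be checked. Replacing $H-1$ by $H$ leaves room for a relative error of order $M^{-\gamma}$.

Let $G^0=(I+J)/(4M^2)$, where $J$ is the matrix of ones. The set $\mathcal C$ contains a ball of inverse polynomial radius about $G^0$. Since $\Psi$ is concave and non-negative, restricting it to $(1-\varepsilon)\mathcal C+\varepsilon G^0$ loses at most a factor $1-\varepsilon$.

On this smaller set all entries lie in $[\varepsilon/(4M^2),1]$. There $\Psi$ has Lipschitz constant $O(M^2\varepsilon^{-1}\sum c_\alpha)$, and its maximum is at least $\Psi(G^0)\ge\sum c_\alpha/(4M^2)$. The ellipsoid method [8] therefore finds $G\in\mathcal C$ with positive diagonal and $\Psi(G)\ge(1-2\varepsilon)V_p(P)$, in time polynomial in the data and in $1/\varepsilon$.

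Finally, changing $g$ by at most $\varepsilon$ in each coordinate changes each $\log x_j$ by at most $2t\varepsilon$, and hence changes $P(x)$ by a factor $1+O(\varepsilon)$. Discarding an event of probability $\varepsilon$ costs at most $\varepsilon V_p(P)$. So finite precision suffices, with $\varepsilon$ an inverse polynomial in $M$, the output being given by the rational numbers $x_j^p$. □

**Corollary 6.5.** *Let $a<p<h$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then (1.3) holds for every $M\ge2$. In particular, $\Gamma=\kappa M^{h/p-1}(1+O(M^{-\gamma}))$ as $M\to\infty$ with $p$ and $h$ fixed.*

**Proof.** The upper bound is Theorem 6.4. Suppose that some polynomial-time algorithm has ratio $A<\kappa M^{r-1}$. Since $0\le P(x)\le V_p(P)$, the best of a bounded number of independent runs has value at least $(1-\varepsilon)V_p(P)/A$ with probability at least $2/3$. For small $\varepsilon$, this separates the two cases of Theorem 5.1. □

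**Remark 6.6.** The two bounds meet because they depend on the same correlation. In (6.6), the Gaussian perturbation increases a monomial exactly when the mean correlation $\sigma$ of its variables exceeds $\kappa$. The test in (5.2) has correlation just below $\kappa$, and Proposition 4.2 shows that nothing is then gained without an influential coordinate.

## 7. The worst case of pseudo-annealing

The *projection* of a point onto $\mathcal K_q$ is obtained by rescaling each site. Consider a schedule $h=p_0>p_1>\dots>p_T=p$. DPA starts at a maximizer $x^{(0)}$ on $\mathcal K_h$, and obtains $x^{(s)}$ by a local search on $\mathcal K_{p_s}$ from the projection of $x^{(s-1)}$.

**Proposition 7.1.** *If no local search lowers the value of $P$, then $P(x^{(T)})\ge V_p(P)/M^{r-1}$.*

**Proof.** Projecting from $\mathcal K_p$ onto $\mathcal K_h$ decreases no coordinate, so $P(x^{(0)})\ge V_p(P)$. For $q'<q$, projecting from $\mathcal K_q$ onto $\mathcal K_{q'}$ multiplies each coordinate by at least $M^{1/q-1/q'}$. It thus multiplies $P$ by at least $M^{h/q-h/q'}$. The product of these factors along the schedule is $M^{1-r}$. □

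No schedule improves this bound asymptotically.

**Example 7.2.** Let $h\ge2$ be an integer, $1<p<h$, and $c>1$. On $h$ sites, take

$$P(x)=\prod_{i=1}^hx_{i,1}+c\,(M-1)^{1-h}\prod_{i=1}^h\sum_{k=2}^Mx_{i,k}.$$

For $1<q\le h$, let $z^q\in\mathcal K_q$ have $z^q_{i,1}=0$ and $z^q_{i,k}=(M-1)^{-1/q}$ for $k\ge2$. For $x\in\mathcal K_q$, let $y$ be the mean of the $x_{i,1}^q$. Hölder's inequality and the inequality of means give

$$P(x)\le y^{h/q}+c\,(M-1)^{1-h/q}(1-y)^{h/q}.$$

When $y=0$, equality holds exactly at $z^q$.

For $q=h$ the right side is strictly decreasing in $y$, so $z^h$ is the unique maximizer on $\mathcal K_h$. For $q<h$ its derivative at $y=0$ is negative, so $z^q$ is a strict local maximizer. Each $z^q$ is also a fixed point of the power iteration [1, (7.1)], and the projection of $z^q$ onto $\mathcal K_{q'}$ is $z^{q'}$.

Thus DPA ends at $z^p$ for every schedule, whether it uses that iteration or any search that stays at a strict local maximizer. Its final value is $c(M-1)^{1-r}$. Giving label 1 to all sites has value 1. As $c\downarrow1$, the quotient tends to $(M-1)^{r-1}$.

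## 8. Conclusion

For products of spheres, the condition $p\ge h$ of [1] marks an exact computational boundary: for every $a<p<h$, some fixed ratio greater than 1 is NP-hard, even with two labels. Below the degree, the concave problem still gives the right order $M^{h/p-1}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the largest possible gain over its guarantee, as $M\to\infty$, is the factor $(h-1)/(p-1)$ for ordinary polynomials and $h/p$ for generalized ones. One Gaussian perturbation of a semidefinite relaxation achieves this gain. In the worst case, DPA started at the degree does not.

Our bounds do not determine $\Gamma$ exactly for a fixed number of labels. The first case to settle would be that of quadratic polynomials with $M=2$ and $1<p<2$.
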